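# BISECTION OF ORDERED LINEAR SMOOTHERS

Claude

*Autonomous unpublished manuscript*

*Abstract.* An ordered linear smoother is a totally ordered family $\mathbf S$ of commuting shrinkage matrices. We ask how many of the vectors $SY$ must be computed in order to estimate the mean of $Y\in\mathbb R^n$ as well as the best member of $\mathbf S$ does. The errors are i.i.d. and sub-Gaussian with known variance $\sigma^2$, and the family is accessible only through requests for the fit with a prescribed trace. A randomized bisection with $O(\log^2 n)$ fits is shown to have risk at most that of the best member plus $O(\sigma^2)$, for every family and every mean. For normal errors this order is optimal: with a small multiple of $\log^2 n$ fits, the worst-case excess risk of any procedure is at least a power of $n$. The estimator extrapolates between fits. This cannot be avoided, since convex combinations need $\sqrt n$ fits, up to constants, in the worst case. For smoothing splines, ridge regression and nested least squares, a deterministic bisection followed by an average of two fits is enough.

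*AMS subject classifications.* 62G08, 62J07, 68Q25.

*Key words and phrases.* Ordered linear smoother, Mallows' $C_L$, oracle inequality, aggregation, query complexity.

## 1. Introduction

Suppose that we observe

$$Y=\mu+\epsilon,\qquad \mu\in\mathbb R^n,\quad n\ge2. \tag{1.1}$$

The errors $\epsilon_i$ are i.i.d. with mean zero and known variance $\sigma^2>0$, and $E\exp(\beta\epsilon_1^2)<\infty$ for some $\beta>0$. Let $W$ be the law of $\epsilon_1/\sigma$. We write $C$ for absolute constants and $C_W$ for constants depending only on $W$.

Many estimators of $\mu$ have the form $SY$, where $S$ runs through a family $\mathbf S$ of commuting matrices, any two of which can be compared by how strongly they shrink. Kneip (1994) called such a family an *ordered linear smoother*. The regret of an estimator relative to $\mathbf S$ is

$$\operatorname{Reg}(\hat\mu)=E\|\hat\mu-\mu\|^2-R_\mu,\qquad R_\mu=\min_{S\in\mathbf S}E\|SY-\mu\|^2. \tag{1.2}$$

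Kneip proved that minimizing the criterion $C_L$ of Mallows (1973) gives

$$\operatorname{Reg}(\hat\mu)\le C_W\big(\sigma R_\mu^{1/2}+\sigma^2\big); \tag{1.3}$$

see also Künzel, Pollard and Yang (2014). For normal errors, Chernousova, Golubev and Krymova (2013) lowered the bound to $C\sigma^2\log(2+R_\mu/\sigma^2)$ by exponential weighting. Bellec and Yang (2020) reached $C\sigma^2$, for finite families of any size, by $Q$-aggregation. Theirs is the result closest to ours.

All these estimators consult the whole family. The order is used in the proofs, where it permits chaining, but not in the computation. Yet a total order invites bisection. This suggests the question studied here:

*How many members of an ordered linear smoother have to be computed in order to do as well as the best one?*

The obstacle is that risk estimates can have many local minima [compare Hall and Marron (1991)]. Indeed, a rule that selects one computed member needs at least a multiple of $\sqrt n$ fits to guarantee even (1.3). Nevertheless, the answer to the question is

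$$\text{number of fits needed for regret }O(\sigma^2)\ \asymp\ (\log n)^2. \tag{1.4}$$

Here the family is a black box in the sense of Section 2, procedures may be randomized, and the worst case is taken over $\mathbf S$ and $\mu$. The upper bound holds under (1.1) and the lower bound for normal errors.

Computational budgets have been considered in other settings. Agarwal, Bartlett and Duchi (2012) select among nested models on a grid of logarithmic size, at the price of a constant factor in the complexity penalty. Blanchard, Hoffmann and Reiß (2018) study rules that pass through nested projections in order and stop early. Ndiaye et al. (2019) bound the grid size needed to approximate a regularization path, by a power of the inverse tolerance. We know of no earlier result of the form (1.4).

Several ingredients are borrowed. The search is a branch-and-bound scheme in the spirit of Shubert (1972). Its bound is the $Q$-aggregation criterion [Dai, Rigollet and Zhang (2012)] restricted to midpoints; for aggregates of two elements see Audibert (2007) and Kanade, Rebeschini and Vaškevičius (2022). Sampling by squared length is familiar from Frieze, Kannan and Vempala (2004). Restarting all random walks from a successful one goes back to Aldous and Vazirani (1994).

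Section 2 describes the model of computation. Section 3 constructs the estimator and states both halves of (1.4). Section 4 determines what can be done by selecting or averaging, and Section 5 draws conclusions. Proofs are collected in the Appendix.

## 2. Ordered linear smoothers and their fits

From now on $\sigma=1$. We write $S\le T$ if $T-S$ is positive semidefinite.

**DEFINITION** [Kneip (1994)]. A nonempty closed set $\mathbf S$ of symmetric $n\times n$ matrices is an *ordered linear smoother* if its members commute, satisfy $0\le S\le I$, and are totally ordered by $\le$.

**EXAMPLE 1** (Nested least squares). The members are the orthogonal projections onto an increasing sequence of subspaces.

**EXAMPLE 2** (Ridge regression and smoothing splines). In a fixed orthonormal basis the eigenvalues are $1/(1+ha_i)$, with $a_i\in[0,\infty]$ and $h>0$. The design is arbitrary. The limits $h\to0$ and $h\to\infty$ are included.

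**EXAMPLE 3** (Landweber iteration). The members are $I-(I-B)^k$, $k=0,1,\ldots$, and their limit, where $B$ is symmetric with eigenvalues in $[0,1)$.

The trace increases strictly along $\mathbf S$, so members can be addressed by their degrees of freedom. For $t\ge0$ let $S_t$ be the largest member with trace at most $t$. If there is none, let $S_t$ be the smallest member.

**DEFINITION.** The *fit at $t$* is the pair $(S_tY,\operatorname{tr}S_t)$. A *procedure with $M$ fits* requests at most $M$ fits and then returns a vector in $\mathbb R^n$. Its requests and its output may depend on $Y$, on earlier fits and on independent randomization. It has no other knowledge of $\mathbf S$.

All our lower bounds remain valid if a request reveals the whole matrix $S_t$.

Write

$$c(A)=\|Y-AY\|^2+2\operatorname{tr}A,\qquad d(S,T)=\|(S-T)Y\|^2,$$

so that $c$ is Mallows' criterion. Put $c_j=c(S_j)$ and $d_{ij}=d(S_i,S_j)$. For members $S\le T\le U$, a comparison of eigenvalues gives

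$$d(S,T)+d(T,U)\le d(S,U), \tag{2.1}$$

$$d(T,U)\le\|Y-TY\|^2-\|Y-UY\|^2=c(T)-c(U)+2\operatorname{tr}(U-T). \tag{2.2}$$

## 3. An estimator based on bisection

### 3.1. The slack

Suppose that fits have been computed at a finite set of points. Define

$$H=\min_{i,j}\Big\{\frac{c_i+c_j}{2}-\frac{d_{ij}}8\Big\},\qquad s_j=c_j-H, \tag{3.1}$$

where $i$ and $j$ range over this set and may coincide. We call $s_j$ the *slack* of $j$. The *midpoint estimator* $\bar\mu$ is $(S_iY+S_jY)/2$ for a minimizing pair.

Slacks are nonnegative and can only grow when fits are added. They satisfy

$$d_{ij}\le4(s_i+s_j), \tag{3.2}$$

with equality for a minimizing pair. Thus all fits of small slack are close to each other, however many local minima $c$ has. This property takes the place of unimodality.

Let $\nu=\lceil\log_2n\rceil$ and $N=2^\nu$. A *block* is a dyadic subinterval $[a,b]$ of $[0,N]$ of length at least 1. Its *weight* is $w([a,b])=d_{ab}$. Given $0<\eta\le1$, call the block

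- *short* if $b-a\le\max\{1,s_b/4\}$;
- *light* if $d_{ab}\le\eta\,(1+\min\{s_a,s_b\})$.

**Bisection.** Fit $0$ and $N$, and start with the block $[0,N]$. In each round, compute the slacks from all fits obtained so far and examine the newly created blocks. Halve those that are neither short nor light, and fit their midpoints.

Blocks that are created but not halved are called *leaves*. They cover $[0,N]$. From here on, $H$, $s_j$ and $\bar\mu$ refer to the end of the bisection. Since slacks only grow, every leaf is then still short or light.

**PROPOSITION 1.** *For every ordered linear smoother and every $Y$:*

(i) *the bisection uses at most $C_\eta\nu^2$ fits, where $C_\eta$ depends only on $\eta$;*

(ii) *the sum of $d_{ab}/(1+\min\{s_a,s_b\})$ over the leaves that are not short is at most $20(\nu+3)$.*

### 3.2. Probing and extrapolation

A short leaf will turn out to be harmless. A light leaf may conceal a member that is much better than $\bar\mu$, and we search such leaves at random. For $t,v$ in a leaf $[a,b]$ put

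$$F_a(t,v)=2\langle Y-S_aY,(S_v-S_t)Y\rangle-2\operatorname{tr}(S_v-S_t).$$

This quantity is additive over adjacent intervals, and

$$c\big(S_a+\alpha(S_v-S_t)\big)=c_a-\alpha F_a(t,v)+\alpha^2d_{tv}. \tag{3.3}$$

A *walker* at a block $B$ of length at least 2 and positive weight takes a step as follows. It fits the midpoint of $B$ and moves to a half $B'$ with probability $w(B')/w(B)$. With the remaining probability, which is nonnegative by (2.1), it is removed. A walker at any other block is also removed. Hence a walker started at $B$ passes through a given subblock $B'$ with probability $w(B')/w(B)$.

A *probe* of the leaf $[a,b]$ with threshold $\delta>0$ runs in stages $i=0,1,\ldots$. Each stage has a *base* block $[t,t']$, initially the leaf itself. A block $[v,v']$ inside the base is *high* if

$$F_a(t,v)>\delta_i:=(3/4)^i\delta.$$

Four independent walkers start at the base and step simultaneously. As soon as one enters a high block, that block becomes the base of stage $i+1$, and all four start afresh there. Ties go to the lowest-numbered walker. The probe ends when no walker is left. Every step halves the block length, so a probe uses at most $4\nu$ fits.

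The estimator $\hat\mu$ is obtained in three steps, with $\eta=2^{-20}$.

1. Run the bisection.
2. Run $80(\nu+3)/\eta$ independent probes. For each, draw a leaf that is not short, with probability proportional to $d_{ab}/(1+\min\{s_a,s_b\})$. Take $\delta=2^j(1+s_a)/16$ with probability $2^{-j-1}$, $j\ge0$. Skip this step if no such leaf has positive weight.
3. For every probed leaf $[a,b]$, all fitted $t<v$ in it and all integers $m\ge0$, consider
$$g=2^mF_a(t,v)-2\cdot4^md_{tv}-m^2-2(1+s_a). \tag{3.4}$$
Let $G$ be the maximum of $0$ and all these values. If $G=0$, return $\hat\mu=\bar\mu$. Otherwise return $\hat\mu=S_aY+2^m(S_v-S_t)Y$ for a maximizer.

### 3.3. Basic results

**THEOREM 1.** *The estimator $\hat\mu$ uses at most $C(\log n)^2$ fits. Under (1.1), for every ordered linear smoother and every $\mu\in\mathbb R^n$,*

$$\operatorname{Reg}(\hat\mu)\le C_W,$$

*where the expectation is taken over the errors and the randomization.*

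**THEOREM 2.** *Let the errors be normal. There are absolute constants $\alpha_0>0$ and $n_0$ with the following property. If $n\ge n_0$, then for every procedure with $M\le\alpha_0(\log n)^2$ fits there are an ordered linear smoother and a mean for which its regret is at least $n^{1/8}/4$.*

The procedure need not come near the best member on a typical run. Suppose that an advantage $h$ is hidden in a block of small weight $\omega$ inside a leaf of weight $w$. A walker reaches this block only with probability $\omega/w$. When it does, (3.3) shows that extrapolation gains about $h^2/\omega$. The expected gain is therefore about $h^2/w$, whatever $\omega$ is. In a light leaf this exceeds $h$ whenever $h$ is large enough to matter. The restarts deal with an advantage that builds up slowly over many scales.

## 4. Selecting and averaging

Extrapolation is essential for Theorem 1, and so is the fact that gains and losses are averaged in the risk. For an estimator $\tilde\mu$ and $T\in\mathbf S$ put

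$$D(\tilde\mu,T)=\|\tilde\mu-\mu\|^2-\|TY-\mu\|^2.$$

**THEOREM 3.** *Let $M\ge2$.*

(i) *There is a nonrandomized procedure with $M$ fits that returns an average $\bar\mu$ of two fits and, under (1.1), satisfies*

$$P\big(D(\bar\mu,T)>Cn/M^2+x\big)\le C_We^{-x/C_W}$$

*for all $\mathbf S$, $\mu$, $T\in\mathbf S$ and $x>0$.*

*Now let the errors be normal, and let $\tilde\mu$ be the output of any procedure with $M$ fits.*

(ii) *If $\tilde\mu$ is always a convex combination of the requested vectors $S_tY$, then $\operatorname{Reg}(\tilde\mu)\ge n/(48M)^2-2$ for some $\mathbf S$ and $\mu$.*

(iii) *Without any restriction on $\tilde\mu$, $E\,D(\tilde\mu,T)_+\ge n/(48M)^2-2$ for some $\mathbf S$, $\mu$ and $T\in\mathbf S$.*

(iv) *If $\tilde\mu$ is always one of the requested vectors, then $\operatorname{Reg}(\tilde\mu)\ge n/(4M)-5\sqrt n$ for some family of nested projections and some $\mu$ with $R_\mu\le n$.*

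For the familiar smoothers the probes can be omitted. Say that $\mathbf S$ has *no narrow dips*, with constant $\kappa\ge0$, if

$$c(T)\ge\min\{c(S),c(U)\}-\kappa\,d(S,U) \tag{4.1}$$

for all members $S\le T\le U$ and every value of $Y$.

**PROPOSITION 2.** *Examples 1–3 satisfy (4.1) with $\kappa=3$.*

**THEOREM 4.** *Assume (1.1) and (4.1), and run the bisection with $\eta=1/(2\kappa+1)$. It uses at most $C_\kappa(\log n)^2$ fits, with $C_\kappa$ depending only on $\kappa$, and*

$$P\big(D(\bar\mu,T)>x\big)\le C_We^{-x/C_W}$$

*for all $\mu$, $T\in\mathbf S$ and $x>0$. For nested projections, a variant attains the same bound with $C\log n$ fits.*

## 5. Conclusions

The cost of tuning depends on what may be done with the fits. In the worst case, selection needs at least of order $\sqrt n$ fits to reach regret $O(\sqrt n)$. Averaging reaches that regret with $O(n^{1/4})$ fits, and bounded regret with $O(\sqrt n)$; both orders are exact. With extrapolation, $O(\log^2n)$ fits give bounded regret. By Theorem 2, the worst-case regret falls from a power of $n$ to a constant when a budget of this order is multiplied by a fixed factor.

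These statements have limits. The constants in Theorem 1 are far too large for practical use. Its guarantee concerns the risk, and by Theorem 3(iii) it cannot be turned into an exponential bound for $D$ over all families. The lower bounds concern families unknown to the procedure, so fewer fits may suffice for a particular family with known algebraic structure. Finally, we do not charge for finding the smoothing parameter with a given trace, a task that does not involve $Y$.

## APPENDIX

**PROOF OF PROPOSITION 1.** Let $B_1,\ldots,B_r$ be nonoverlapping blocks with fitted endpoints, listed from left to right. Suppose that each has an endpoint of slack at most $x$. The blocks $B_2,\ldots,B_{r-1}$ lie between two such endpoints, so (2.1) and (3.2) give

$$\sum_{i=2}^{r-1}w(B_i)\le8x. \tag{A.1}$$

(i) Consider the round with block length $\tau$ and the slacks of that round. A block that is halved has $s_b<4\tau$ and $d_{ab}>\eta(1+\min\{s_a,s_b\})\ge\eta$. By (A.1), at most 34 such blocks have weight at least $\tau$.

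For $y=2^j\eta<\tau$, a halved block with weight in $[y,2y)$ has an endpoint of slack less than $2y/\eta$. There are therefore at most $2+16/\eta$ of these. There are at most $\nu+1+\log_2(1/\eta)$ values of $j$, and blocks are halved in at most $\nu$ rounds.

(ii) A leaf that is not short is light and has $1+\min\{s_a,s_b\}<2^{\nu+3}$. Consider the leaves for which this quantity lies in $[2^j,2^{j+1})$. Each has weight at most $2^{j+1}$, so by (A.1) their total weight is at most $10\cdot2^{j+1}$. They contribute at most 20 to the sum, and $0\le j\le\nu+2$. □

**PROOF OF PROPOSITION 2.** For projections, $c(S)-c(T)\le d(S,T)\le d(S,U)$.

In Examples 2 and 3 we may ignore the limit members, by continuity. Let $u_0\ge u\ge u_1$ be corresponding eigenvalues of $I-S$, $I-T$ and $I-U$. Either all three vanish or all are positive. There is a $p\in[0,1]$, common to all coordinates, such that $u$ is a mean of $u_0$ and $u_1$ with weights $p$ and $1-p$. In Example 2 it is the harmonic mean, because $1/u$ is affine in $1/h$. In Example 3 it is the geometric mean.

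Let $V$ take the values $u_0,u_1>0$ with these probabilities, and put $z=1/E(1/V)$. Then $z\le u\le EV$, and

$$EV^2-u^2\le EV^2-z^2=E\big[(V-z)^2(1+2z/V)\big]\le3(u_0-u_1)^2.$$

Multiply by the squared coordinate of $Y$ and sum. Using $u\le EV$ for the traces, we obtain $p\,c(S)+(1-p)c(U)-c(T)\le3d(S,U)$. □

The upper bounds rest on three lemmas. Lemma 1 controls the errors, Lemma 2 bounds the loss by quantities arising in the search, and Lemma 3 bounds the expected gain from the probes.

We use the Hanson–Wright inequality in its exponential-moment form [see the proof of Theorem 1.1 in Rudelson and Vershynin (2013)]. Combined with the sub-Gaussian bound for linear forms by the Cauchy–Schwarz inequality, it gives a $K\ge1$, depending only on $W$, such that

$$E\exp\big(\epsilon^TB\epsilon-\operatorname{tr}B+z^T\epsilon\big)\le\exp\big\{K(\|B\|_F^2+\|z\|^2)\big\} \tag{A.2}$$

for all vectors $z$ and all symmetric $B$ with $\|B\|_{\rm op}\le1/K$.

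Put $\gamma=1/200$ and $Z(A)=2(\epsilon^TAY-\operatorname{tr}A)$. Expanding the squares gives

$$D(AY,T)=c(A)-c(T)+Z(A-T). \tag{A.3}$$

**LEMMA 1.** *For each $T\in\mathbf S$ there is a function $\Xi\ge0$ of $\epsilon$, with $P(\Xi>x)\le C_We^{-x/C_W}$, such that for all $S,U\in\{S_0,S_1,\ldots,S_N,T\}$:*

(a) $\|S-T\|_F^2\le2d(S,T)+\Xi$;

(b) $Z(S-T)\le2\gamma\,d(S,T)+\Xi$;

(c) *if $S\le U$ and $m\ge0$ is an integer,*
$$2^mZ(U-S)\le\gamma\big\{4^md(S,U)+d(S,T)+d(U,T)\big\}+m^2+\Xi.$$

**PROOF.** In this proof "member" refers to the finite set in the statement. Let $q^2(S,U)=E\,d(S,U)=\|(S-U)\mu\|^2+\|S-U\|_F^2$. Up to normalization, $q$ is Kneip's metric, and $q^2$ satisfies (2.1).

*Step 1.* We show that, with $\theta_1=\gamma/(9K)$,

$$E\exp\big\{\theta_1\big(Z(A)-\gamma\|AY\|^2\big)\big\}\le1\quad\text{for every symmetric }A\ge-I. \tag{A.4}$$

Let $\Pi$ be the spectral projection of $A$ for the eigenvalues above $1/\gamma$. Put $A_2=A\Pi$ and $A_1=A-A_2$. Then $2\epsilon^TA_2Y-\gamma\|A_2Y\|^2\le\|\Pi\epsilon\|^2/\gamma$ and $\operatorname{tr}A_2\ge\operatorname{tr}\Pi/\gamma$. Hence

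$$Z(A)-\gamma\|AY\|^2\le\epsilon^TB\epsilon-\operatorname{tr}B+z^T\epsilon-\gamma Q,$$

where

$$B=2A_1-\gamma A_1^2+\Pi/\gamma,\qquad z=2(A_1-\gamma A_1^2)\mu,\qquad Q=\|A_1\|_F^2+\|A_1\mu\|^2+\operatorname{tr}\Pi/\gamma^2.$$

Since $\|B\|_{\rm op}\le3/\gamma$ and $\|B\|_F^2+\|z\|^2\le9Q$, (A.2) gives (A.4).

*Step 2.* Let $\theta_2=1/(16K)$. Applying (A.2) with $B=-\theta_2(S-T)^2$ and $z=2B\mu$ gives

$$E\exp\{-\theta_2d(S,T)\}\le\exp\{-\tfrac34\theta_2q^2(S,T)\}.$$

Suppose that $j\le q^2(S,T)<j+1$ for an integer $j$. Let $S'$ be the member nearest to $T$, on the same side as $S$, with $q^2(S',T)\ge j$. Then

$$\tfrac12q^2(S,T)-d(S,T)\le\tfrac12(j+1)-d(S',T).$$

Summing over $j$ and both sides shows that $\Xi_1=\max_S\{\frac12q^2(S,T)-d(S,T)\}\ge0$ has $Ee^{\theta_2\Xi_1}\le C_W$. By definition,

$$q^2(S,T)\le2d(S,T)+2\Xi_1. \tag{A.5}$$

*Step 3.* Fix $m$. Divide the members $S\ge T$, and separately the remaining members, into cells according to the index $i=\lfloor4^mq^2(S,T)\rfloor$. Cells are order intervals. By (2.1), a cell has $q$-diameter at most $2^{-m}$ and contains at most $1+\tau^{-2}$ points at mutual distances above $\tau2^{-m}$.

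Let $\|\cdot\|_\psi$ be the Orlicz norm for $\psi(x)=e^x-1$. By (A.2), $\|Z(S)-Z(U)\|_\psi\le C_Wq(S,U)$. The chaining inequality bounds the $\psi$-norm of the oscillation of $Z$ by $C_W$ times the integral, up to the diameter, of $\psi^{-1}$ of the packing numbers [van der Vaart and Wellner (1996), Corollary 2.2.5]. Thus, if $O$ is $2^m$ times the oscillation of $Z$ on a cell, then $\|O\|_\psi\le C_W$.

Let $S$ and $U$ lie in cells with indices $i,i'$ and scaled oscillations $O,O'$. Assume that $S\le U$ or $m=0$. Put $A=2^m(U'-S')$, where $S'$ and $U'$ are the members of the two cells nearest to each other. Put $A=0$ if the cells coincide. Then $A\ge-I$ and $\|AY\|^2\le4^md(S,U)$, so

$$2^mZ(U-S)-\gamma4^md(S,U)\le V:=O+O'+Z(A)-\gamma\|AY\|^2.$$

The variable $V$ depends only on $m$ and the ordered pair of cells. By (A.4) and Hölder's inequality, $Ee^{\theta V}\le C_W$ for some $\theta>0$ depending only on $W$.

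Let $\Xi_2$ be the positive part of the supremum of $V-m^2-\gamma4^{-m}(i+i')/2$ over all these choices. Then

$$Ee^{\theta\Xi_2}\le1+C_W\sum_{m\ge0}16^me^{-\theta m^2}\le C_W.$$

Take $\Xi=2\Xi_1+\Xi_2$. Inequality (A.5) now gives (a) and (c). The case $m=0$, applied to the pair $(T,S)$, gives (b). □

**LEMMA 2.** *Let $H$ and $\bar\mu$ be formed from any set of fits at integers in $[0,N]$, possibly depending on $Y$. Let $T\in\mathbf S$, let $e$ belong to this set, and put $u=s_e+d(S_e,T)$. Then*

$$D(\bar\mu,T)\le H-c(T)+u/4+2\Xi. \tag{A.6}$$

*If the set is the one produced by the bisection in Section 3.2, then also*

$$D(\hat\mu,T)\le H-c(T)+u/4-G+2\Xi. \tag{A.7}$$

*If $e=b$ and $a\le\operatorname{tr}T\le b$, both right-hand sides are at most*

$$2(b-a)-\tfrac34u+2\Xi. \tag{A.8}$$

**PROOF.** For every $j$ in the set, (3.2) gives

$$d(S_j,T)\le2d_{je}+2d(S_e,T)\le8(s_j+u). \tag{A.9}$$

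Let $(i,j)$ be the minimizing pair and $A=(S_i+S_j)/2$. Then $c(A)=H-d_{ij}/8=H-(s_i+s_j)/2$. By Lemma 1(b) and (A.9),

$$Z(A-T)\le8\gamma(s_i+s_j)+16\gamma u+\Xi.$$

Now (A.3) gives (A.6), and also (A.7) when $G=0$.

If $G>0$, let $A=S_a+2^m(S_v-S_t)$ be the chosen matrix. Its leaf is light, so $d_{ab}\le1+s_a$. Both $d(S_t,T)$ and $d(S_v,T)$ are at most $2d_{ab}+2d(S_a,T)$. Lemma 1(b), (c) and (A.9) yield

$$Z(A-T)\le4^md_{tv}+m^2+52\gamma(1+s_a)+48\gamma u+2\Xi.$$

By (3.3), $c(A)=H+s_a-2^mF_a(t,v)+4^md_{tv}$. Adding these and using (3.4) proves (A.7).

Finally, if $a\le\operatorname{tr}T\le b$, then $T\le S_b$ and $\operatorname{tr}(S_b-T)\le b-a$. With $e=b$, (2.2) gives $u\le c(T)-H+2(b-a)$, which proves (A.8). □

For a short leaf, $b-a\le\max\{1,u/4\}$, so (A.8) is at most $2+2\Xi$.

**LEMMA 3.** *Fix $Y$ and let $\bar G=E(G\mid Y)$. If the leaf $[a,b]$ is not short and $k$ is an integer with $a<k<b$, then*

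$$F_a(a,k)\le\max\{1280,\ (1+s_a)/2,\ \bar G\}.$$

**PROOF.** Write $F=F_a(a,k)$, $s=1+s_a$ and $w=d_{ab}\le\eta s$. Suppose that $F$ exceeds all three quantities. Observe that

$$d_{tv}=0\quad\text{implies}\quad F_a(t,v)\le0\qquad(t\le v). \tag{A.10}$$

In particular, $w>0$.

*Step 1: a suitable probe.* Since $F>s/2$, one of the possible thresholds satisfies $F/16<\delta\le F/8$. It is drawn with probability at least $s/(4F)$. By Proposition 1(ii), a given probe uses this leaf and this threshold with probability at least $w/\{80(\nu+3)F\}$.

Let $\rho$ be the probability that at least one probe does so. As $w/(\eta F)\le2$,

$$\rho\ge1-e^{-w/(\eta F)}\ge\frac{w}{4\eta F}. \tag{A.11}$$

Below, "the probe" is the first such probe. Probabilities concerning it are conditional on its existence.

*Step 2: a bound on what the probe can find.* We prove the following statement.

(∗) *Let $i\ge0$ and $0<\omega\le2^{-i}w$. Suppose that, with probability at least $2^i\omega/(8w)$, at the end of the probe the leaf contains fitted points $t<v$ with $F_a(t,v)\ge h$ and $d_{tv}\le\omega$. Then $h<\delta_i$.*

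By (3.4) and Markov's inequality, for every $m\ge0$,

$$2^mh\le2\cdot4^m\omega+m^2+\Lambda,\qquad \Lambda=2s+\frac{8w\bar G}{\rho2^i\omega}.$$

We have $\Lambda/\omega\ge2^i$. Moreover, $s<2F$, $\bar G<F$ and (A.11) give

$$\Lambda\omega\le2^{-i}\big(2sw+8w\bar G/\rho\big)\le2^{-i}\cdot40\eta F^2.$$

Choose $m$ with $\sqrt{\Lambda/\omega}\le2^m<2\sqrt{\Lambda/\omega}$. Then $m\ge i/2$. Using $m^22^{-m}\le40(9/16)^m$ and $\eta=2^{-20}$, we obtain

$$h\le5\sqrt{\Lambda\omega}+m^22^{-m}\le(3/4)^i(F/32+40)\le(3/4)^iF/16<\delta_i.$$

*Step 3: the path to $k$.* The blocks $[a',b']\subset[a,b]$ with $a'\le k<b'$ form a path ending at $[k,k+1]$. Let $J_0=[a,b]$. Let $J_{i+1}$ be the first block on the path that is high for the base $J_i$ at stage $i$, as long as there is one. Denote the last block so defined by $J_r$. Write $t_i$ for the left endpoint of $J_i$ and $w_i=w(J_i)$.

For $i<r$ let $B_i$ be the parent of $J_{i+1}$, let $t_i'$ be its left endpoint, and put $h_i=F_a(t_i',t_{i+1})$. The block $B_i$ is not high, so $F_a(t_i,t_i')\le\delta_i$ and $h_i>0$. It follows that $t_{i+1}$ is the midpoint of $B_i$. By (A.10), $w_i\ge w(B_i)>0$.

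Also $F_a(t_r,k)\le\delta_r$, by the definition of $r$. Additivity gives

$$F\le\sum_{i\le r}\delta_i+\sum_{i<r}h_i. \tag{A.12}$$

*Step 4: the effect of the restarts.* Let $p_i$ be the probability that $J_i$ is the base of stage $i$. We show by induction that

$$p_i\ge2^iw_i/w\quad(i\le r),\qquad h_i<\delta_i\quad(i<r).$$

Clearly $p_0=1$. Assume the bound on $p_i$ for some $i<r$. Since $p_i\le1$, we have $w_i\le2^{-i}w$.

Let $\pi$ be the probability that a single uninterrupted walker started at $J_i$ ever enters a high block. If $\pi>1/8$, then with probability at least $p_i/8$ the probe reaches $J_i$ and goes on to a high block. This contradicts (∗) with $\omega=w_i$ and $h=\delta_i$. Hence $\pi\le1/8$. Consequently, three given walkers all avoid high blocks with probability at least $1/2$.

If walkers 2, 3 and 4 avoid them and walker 1 passes through $B_i$, the midpoint of $B_i$ is fitted. This has probability at least

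$$p_i\,\frac{w(B_i)}{2w_i}\ge\frac{2^iw(B_i)}{2w}.$$

So (∗) with $\omega=w(B_i)$ gives $h_i<\delta_i$.

Next, consider the four events that a given walker reaches $J_{i+1}$ while the other three avoid high blocks. They are disjoint, and each makes $J_{i+1}$ the next base. Therefore

$$p_{i+1}\ge p_i\cdot4\cdot\frac12\cdot\frac{w_{i+1}}{w_i}\ge\frac{2^{i+1}w_{i+1}}w.$$

This completes the induction. Now (A.12) gives $F<2\sum_{i\ge0}\delta_i=8\delta\le F$, a contradiction. □

**PROOF OF THEOREM 1.** The bisection uses $O(\nu^2)$ fits by Proposition 1. So do the $O(\nu)$ probes, each of which uses at most $4\nu$.

Let $S^*$ attain $R_\mu$, and put $k=\lceil\operatorname{tr}S^*\rceil$ and $T=S_k$. Then $S^*\le T$ and $k-1<\operatorname{tr}T\le k$. The squared bias of $T$ is at most that of $S^*$. Its variance is larger by at most $2\operatorname{tr}(T-S^*)\le2$. It therefore suffices to bound $E\,D(\hat\mu,T)$.

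If $k$ was fitted in the bisection, (A.7) with $e=k$ gives $D(\hat\mu,T)\le2\Xi$. Otherwise $k$ is interior to a leaf $[a,b]$, and $a\le\operatorname{tr}T\le b$. If this leaf is short, then $D(\hat\mu,T)\le2+2\Xi$ by (A.8).

If the leaf is not short, take $e=a$. By (3.3), $H-c(T)=F_a(a,k)-u$, so (A.7) gives

$$D(\hat\mu,T)\le F_a(a,k)-\tfrac34s_a-G+2\Xi.$$

By Lemma 3, the conditional expectation of the right-hand side given $Y$ is at most $1280+2\Xi$. Thus $E\{D(\hat\mu,T)\mid Y\}\le1280+2\Xi$ in all cases, and $E\Xi\le C_W$. □

**PROOF OF THEOREM 2.** The construction contains of order $\log n$ independent binary searches, each of depth of order $\log n$.

*The family.* Let $r=\lfloor\frac18\log_2n\rfloor$ and $m=\lfloor r/3\rfloor$, and assume $r\ge9$. Take disjoint groups of coordinates $\Gamma_1,\ldots,\Gamma_m$ of sizes $n_j=2^r8^j$. Then $\sum_jn_j\le2\cdot4^r$, and the set $\Gamma_0$ of remaining coordinates has at least $n/2$ elements. Let $\mu$ vanish on $\Gamma_0$ and have independent standard normal coordinates elsewhere.

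Start from the diagonal matrix equal to $0$ on $\Gamma_0$ and $1/2$ elsewhere. Increase it in $m$ segments. Segment $j$ consists of $2^r$ steps, each raising the trace by $n_j/2$. Step $X_j$ is a *switch*, which raises the entries on $\Gamma_j$ to 1. Every other step raises the entries on $\Gamma_0$ by equal amounts. The $X_j$ are independent, uniform on $\{1,\ldots,2^r\}$, and independent of everything else.

The successive matrices form an ordered linear smoother $\mathbf S(X)$. The trace on $\Gamma_0$ never exceeds $8^r\le n^{3/8}$. Hence $\Gamma_0$ contributes at most $2n^{-1/4}\le1$ to the risk of any member.

*The search.* The traces do not depend on $X$. A request in the half-open trace interval of step $x$ of segment $j$ reveals only whether $X_j<x$. Requests outside these intervals reveal nothing about $X$. Say that the run on $\mathbf S(X)$ *finds* $j$ if it makes a request in the interval of the switch of segment $j$.

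Condition on $Y$, the randomization and all $X_i$ with $i\ne j$. Each request in segment $j$ is determined by the earlier binary answers from that segment. So the first $\lfloor r/2\rfloor$ such requests lie in a fixed set of at most $2^{r/2}$ steps. This set contains $X_j$ with probability at most $2^{-r/2}$.

At most $2M/r$ segments receive more than $r/2$ requests. If $M\le mr/40$, the expected number of indices found is therefore at most

$$m2^{-r/2}+2M/r\le m/10.$$

Fix an index $J$ that is found with probability at most $1/10$.

*The hidden member.* Let $\Pi$ project onto the line spanned by the restriction of $\mu$ to $\Gamma_J$. Let $T$ be the matrix just before the switch of segment $J$, plus $\Pi/2$. Then $\mathbf S=\mathbf S(X)\cup\{T\}$ is an ordered linear smoother.

On $\Gamma_J$ the risk of $T$ is $1+(n_J-1)/4$. On $\Gamma_j$ its average risk is $n_j$ for $1\le j<J$ and $n_j/2$ for $j>J$. Since $\sum_{1\le j<J}n_j\le n_J/7$,

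$$E\|TY-\mu\|^2\le\tfrac12\sum_{j=1}^mn_j+\frac{n_J}{14}-\frac{n_J}4+2.$$

Now run the procedure on $\mathbf S$. For $j\ne0,J$, condition on $Y$, $X$, the randomization and the restriction of $\mu$ to $\Gamma_J$. The output is then fixed, while the coordinates of $\mu$ in $\Gamma_j$ have variance $1/2$. So the expected loss on $\Gamma_j$ is at least $n_j/2$.

The runs on $\mathbf S$ and $\mathbf S(X)$ agree unless the latter finds $J$. That event, and the output of the latter run, are determined by $Y$, $X$ and the randomization. So the expected loss on $\Gamma_J$ is at least $\frac9{10}n_J/2$. The average regret is thus at least

$$n_J\Big(\frac14-\frac1{14}-\frac1{20}\Big)-2\ge2^r-2\ge\frac{n^{1/8}}4.$$

Some value of $(\mu,X)$ attains this bound. Finally, $mr/40\ge\alpha_0(\log n)^2$ for a suitable $\alpha_0>0$. □

**PROOF OF THEOREM 3.** (i) Let $\tau_0\ge1$ be a power of 2, and change the halving rule as follows. In the round with block length $\tau>\tau_0$, let $j$ minimize $c_j$ among the fits so far. Halve exactly those new blocks that lie within distance $10\sqrt{n\tau}$ of $\operatorname{tr}S_j$. Blocks of length at most $\tau_0$ are not halved. Return the midpoint estimator.

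Let $[a,b]$ be a leaf containing $\operatorname{tr}T$, let $\tau=b-a$, and take $e=b$. If $\tau\le\tau_0$, then (A.8) is at most $2\tau_0+2\Xi$.

Otherwise the index $j$ of that round has $s_j\le s_b\le u$ and $|\operatorname{tr}(T-S_j)|>10\sqrt{n\tau}$. By the Cauchy–Schwarz inequality, Lemma 1(a) and (A.9),

$$100\tau\le\|T-S_j\|_F^2\le32u+\Xi. \tag{A.13}$$

Then (A.8) is at most $3\Xi$. In both cases $D(\bar\mu,T)\le2\tau_0+3\Xi$.

A round halves at most $22\sqrt{N/\tau}$ blocks. So at most $56\sqrt{N/\tau_0}$ fits are used if $\tau_0<N$, and two fits otherwise. Take the least admissible $\tau_0\ge56^2N/M^2$.

(ii) and (iii). Let $\mu\sim N(0,I)$. Put $m=12M$, $\delta=1/(4m^2)$ and $\lambda_j=\frac12+j\delta$. Let $\Pi$ project onto the span of $\mu$, and let $J$ be independent and uniform on $\{0,\ldots,m-1\}$. Set

$$\mathbf S=\{\lambda_jI:0\le j\le m\}\cup\{T\},\qquad T=\lambda_JI+\delta\Pi.$$

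Write $\ell(A)=\|AY-\mu\|^2$. Then $E\ell(I/2)=n/2$, and

$$E\{\ell(T)\mid J\}\le n\{(1-\lambda_J-\delta)^2+\lambda_J^2\}+1\le\frac n2-\frac{n\delta}2+1. \tag{A.14}$$

Define

$$V=\ell(I/2)-\min\{\ell(xI+y\Pi):x\in\mathbb R,\ 0\le y\le\delta\}\ge0.$$

Let $\mu_\perp$ be the component of $\mu$ orthogonal to $Y$. Since $\Pi Y=\zeta\mu$ with $\zeta=\langle Y,\mu\rangle/\|\mu\|^2$,

$$\ell(xI+y\Pi)\ge(1-y\zeta)^2\|\mu_\perp\|^2\ge\|\mu_\perp\|^2-2\delta|\langle Y,\mu\rangle|.$$

We have $E\|\mu_\perp\|^2=(n-1)/2$ and $E|\langle Y,\mu\rangle|\le\sqrt2\,n$. Hence $EV\le\frac12+3n\delta$.

Let $\mathcal E$ be the event that the run on $\mathbf S\setminus\{T\}$ makes a request in $[n\lambda_J,n\lambda_{J+1})$. Given everything except $J$, it has probability at most $1/12$. Thus $E(V1_{\mathcal E})\le EV/12$.

Outside $\mathcal E$ the two runs agree. The conditional mean of $\mu$ given $Y$, $J$ and the randomization is $Y/2$, so

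$$E\big[\{\|\tilde\mu-\mu\|^2-\ell(I/2)\}1_{\mathcal E^c}\big]\ge0.$$

For a convex combination, $\|\tilde\mu-\mu\|^2\ge\ell(I/2)-V$. Together with (A.14) this gives

$$E\,D(\tilde\mu,T)\ge\frac{n\delta}2-1-\frac{EV}{12}\ge\frac{n\delta}4-2=\frac n{(48M)^2}-2.$$

For arbitrary $\tilde\mu$, the inequality $\ell(I/2)-\ell(T)\le V$ gives the same lower bound for $E[D(\tilde\mu,T)1_{\mathcal E^c}]$, and hence for $E\,D(\tilde\mu,T)_+$. Fixing a suitable value of $(\mu,J)$ proves both assertions.

(iv) We may assume $M\le n/4$, since otherwise $\mathbf S=\{I\}$ suffices. Let $m=\lfloor n/(2M)\rfloor$ and $\mu=(1,\ldots,1)^T$. Let $P_j$ project onto the first $jm$ coordinates, $0\le j\le2M$. For $J$ uniform on $\{0,\ldots,2M-1\}$, add the member $T=P_J+zz^T$, where $z=(P_{J+1}-P_J)\mu/\sqrt m$. Its risk is $n-m+1$.

Let $V=\max_k|\sum_{i\le k}(\epsilon_i^2-1)|$. By Doob's inequality, $EV\le2\sqrt{2n}$. Every $P_j$ has loss at least $n-V$, and $T$ has loss at least $n-V-m$.

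Comparison with the run without $T$ shows, as above, that $T$ is obtained with probability at most $1/2$. The average regret is therefore at least

$$m/2-1-2\sqrt{2n}\ge n/(4M)-5\sqrt n.\qquad\square$$

**PROOF OF THEOREM 4.** Proposition 1 bounds the number of fits. Let $[a,b]$ be a leaf containing $\operatorname{tr}T$, so that $S_a\le T\le S_b$. If it is short, then $D(\bar\mu,T)\le2+2\Xi$.

If it is light, let $e$ be the endpoint with the smaller slack. Then $d(S_e,T)\le d_{ab}\le\eta(1+s_e)$. By (4.1) and (A.6),

$$D(\bar\mu,T)\le-\tfrac34s_e+(\kappa+\tfrac14)\eta(1+s_e)+2\Xi\le1+2\Xi.$$

For nested projections, use the rule from the proof of Theorem 3(i) with $\tau_0=1$ and with $100\tau$ in place of $10\sqrt{n\tau}$. Since now $\|T-S_j\|_F^2=|\operatorname{tr}(T-S_j)|$, inequality (A.13) still holds. Each round halves at most 202 blocks. □

## REFERENCES

AGARWAL, A., BARTLETT, P. L. and DUCHI, J. C. (2012). Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129.

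ALDOUS, D. and VAZIRANI, U. (1994). "Go with the winners" algorithms. *Proc. 35th IEEE Symp. Foundations of Computer Science* 492–501.

AUDIBERT, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Adv. Neural Inform. Process. Systems* **20**.

BELLEC, P. C. and YANG, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th Internat. Conf. Machine Learning*. arXiv:1905.12517.

BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.* **12** 3204–3231.

CHERNOUSOVA, E., GOLUBEV, Y. and KRYMOVA, E. (2013). Ordered smoothers with exponential weighting. *Electron. J. Statist.* **7** 2395–2419.

DAI, D., RIGOLLET, P. and ZHANG, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* **40** 1878–1905.

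FRIEZE, A., KANNAN, R. and VEMPALA, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* **51** 1025–1041.

HALL, P. and MARRON, J. S. (1991). Local minima in cross-validation functions. *J. Roy. Statist. Soc. Ser. B* **53** 245–252.

KANADE, V., REBESCHINI, P. and VAŠKEVIČIUS, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

KÜNZEL, S. R., POLLARD, D. and YANG, D. (2014). Remarks on Kneip's linear smoothers. arXiv:1405.1744.

MALLOWS, C. L. (1973). Some comments on $C_P$. *Technometrics* **15** 661–675.

NDIAYE, E., LE, T., FERCOQ, O., SALMON, J. and TAKEUCHI, I. (2019). Safe grid search with optimal complexity. *Proc. 36th Internat. Conf. Machine Learning*. arXiv:1810.05471.

RUDELSON, M. and VERSHYNIN, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18** no. 82.

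SHUBERT, B. O. (1972). A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.* **9** 379–388.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
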